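# Complete monotonicity and admissible estimation of parametric functions for discrete families of distributions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask when the maximum likelihood estimator $\gamma(\bar X)$ of a function $\gamma(\mu)$ of the mean is admissible under squared error loss. Let $\gamma$ be continuous and strictly increasing on $[0,\infty)$ with $\gamma(0)=0$, and suppose that it neither grows nor approaches a limit exponentially fast. We prove that $\gamma(\bar X)$ is admissible for all sample sizes and all exponential families with finite support in $[0,\infty)$ if and only if $1/\gamma$ is completely monotone. Sufficiency requires no growth condition.

For a power series family with parameter constrained to $[0,m]$, we find all estimators that are admissible simultaneously for every continuous increasing parametric function with given end values. For a Poisson mean, the maximum likelihood estimator of every Bernstein function is admissible. If instead $1/\gamma$ is completely monotone and satisfies a regularity condition at infinity, admissibility in the Poisson model is equivalent to $\int_1^\infty \theta^{-1}\gamma'(\theta)^{-3/2}d\theta=\infty$. Applications include zero count probabilities, group testing, and the empirical logit and arcsine transforms of a Binomial proportion.

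**Keywords:** Admissibility, maximum likelihood, restricted parameter space, discrete distributions, completely monotone function, Bernstein function, zero count probability.

**MSC:** primary 62C15; 62F10; 62F30; 26A48

## 1 Introduction

In discrete models the quantity of interest is often a nonlinear function of the parameter, such as a zero count probability, an odds or a variance. Jafari Jozani and Marchand (2007), extending Marchand and Parsian (2006), studied monotone functions of this kind when the parameter lies in an interval at one end of which the model degenerates. Assuming that the first three derivatives of the zero count probability, as a function of the estimand, alternate in sign, they showed that a rule taking only two values is minimax on sufficiently short intervals. They also recalled that the loss $(\gamma(d)-\gamma(\theta))^2$ leads to natural plug-in estimators in problems where unbiasedness leads to absurd ones.

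Their work suggests two questions that are not tied to short intervals:

**(A)** For which monotone $\gamma$ is the plug-in estimator $\gamma(\bar X)$ of $\gamma(\mu)$ admissible under squared error loss?

**(B)** On a constrained parameter space, which estimators are admissible whatever monotone function is being estimated?

Question (A) asks whether a bias correction, or any other modification, can uniformly reduce the mean squared error of the maximum likelihood estimator. Question (B) arises because the two-valued rule has this property: its prior sits on the boundary, and so it depends on the estimand only through its two end values.

Earlier work is mainly of two kinds.

**(i)** Karlin's (1958) conditions for linear estimators of a mean were extended to linear estimators of general parametric functions by Zidek (1970) and Ghosh and Meeden (1977), and to estimators $(aX+b)/(cX+d)$ by Ralescu and Ralescu (1981); see also Pulskamp and Ralescu (1991). These arguments start from a prior for which the estimator is formally Bayes. For $\gamma(\bar X)$ such a prior is rarely available.

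**(ii)** Complete class theorems (Johnson, 1971; Brown, 1981; Brown and Farrell, 1985; Skibinsky and Rukhin, 1989) reduce admissibility to a moment problem, which must then be solved for each estimator and each sample size $n$. The answer can be delicate. The maximum likelihood estimator of the Binomial variance is admissible for $n\le5$ and inadmissible for $n\ge6$ (Brown, Chow and Fong, 1992).

Complete monotonicity also appears in the work of Bhagwat and Marchand (2025), in connection with unbiased estimation in continuous families.

We show that complete monotonicity of a reciprocal answers both questions.

- Theorem 1 answers (A) for the class of all finitely supported exponential families on $[0,\infty)$, subject to a growth condition in the necessity part.
- Theorem 2 answers (B) for power series families on $[0,m]$.
- Theorem 3 treats operator monotone transformations in finite families, and so covers the logit and the arcsine.
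- Theorem 4 treats the unconstrained Poisson model, where an integral test enters.

To our knowledge these results are new, apart from special cases such as linear and fractional linear estimators. They concern admissibility, and we do not claim that the estimators are minimax.

The admissibility proofs construct no prior. As in Hodges and Lehmann (1951), we study the inequality that a competing estimator would have to satisfy. For a nonlinear estimator this inequality is not differential but nonlocal, and complete monotonicity gives it a maximum principle. Section 2 contains the theorems and Section 3 the applications. Theorem 4 is proved in the Appendix.

## 2 Preliminary results, definitions and theorems

Let $X_1,\dots,X_n$ be independent with probability function
$$p_\theta(x)=a(x)\theta^x/Z(\theta),\qquad x\in S,$$
where $a(x)>0$ and $S$ has at least two points. We speak of a *finite family* when $S$ is a finite subset of $[0,\infty)$ and $\theta\in(0,\infty)$. We speak of a *power series family* when $0\in S\subseteq\{0,1,2,\dots\}$.

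The mean $\mu(\theta)$ is increasing, and in a finite family it runs from $\min S$ to $\max S$. Including the degenerate limiting distributions does not affect any result below. The loss for estimating $g(\theta)$ is always $(d-g(\theta))^2$.

By the Rao–Blackwell theorem we need only consider estimators based on $T=\sum X_i$, whose distribution has the same form. In a finite family, $\bar X$ itself follows a finite family with parameter $\theta^n$ and mean $\mu$. Results for a single observation $X$ therefore carry over to every $n$.

**Definition 1** *A function $w$ on $(0,\infty)$ is completely monotone if $(-1)^kw^{(k)}\ge0$ for all $k\ge0$. A Bernstein function is here a nonzero function*
$$\gamma(s)=\beta s+\int_{(0,\infty)}(1-e^{-ts})\,\nu(dt),\qquad \beta\ge0,\quad \int\min(1,t)\,\nu(dt)<\infty. \tag{1}$$

We use the following classical facts (Widder, 1941; Schilling, Song and Vondraček, 2012). A continuous $w$ is completely monotone if and only if it is the Laplace transform of a positive measure on $[0,\infty)$. This holds if and only if $\sum_{i=0}^k(-1)^i\binom ki w(s+it)\ge0$ for all $k\ge0$ and $s,t>0$. Products of completely monotone functions are completely monotone, and so are negative powers of Bernstein functions.

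**Lemma 1** *Let $\delta$ have finite risk for estimating $g$, and let $h\not\equiv0$.*

*(a) If the risk of $\delta-h$ nowhere exceeds that of $\delta$, then for all $\theta>0$ in the parameter space*
$$E_\theta[h(X)\{\delta(X)-g(\theta)\}]\ \ge\ \tfrac12E_\theta h(X)^2\ >\ 0. \tag{2}$$

*(b) If $E_\theta[h(X)\{\delta(X)-g(\theta)\}]\ge cE_\theta h(X)^2$ for all $\theta$ and some $c>0$, with $E_\theta h(X)^2<\infty$, then $\delta-ch$ dominates $\delta$.*

**Proof.** The risk of $\delta$ minus that of $\delta-ch$ equals $2cE_\theta[h(\delta-g)]-c^2E_\theta h^2$. ∎

**Lemma 2** *Suppose that (2) holds, and let $j$ be the smallest point of $S$ with $h(j)\ne0$.*

*(a) If $\limsup_{\theta\to0}g(\theta)\le\inf\delta$, then $h(j)>0$. If moreover $g(\theta)$ has a finite limit $g_0$ as $\theta\to0$, then $\delta(j)>g_0$.*

*(b) In a finite family with $\liminf_{\theta\to\infty}g(\theta)\ge\max\delta$, the last nonzero value of $h$ is negative.*

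**Proof.** Dividing (2) by $p_\theta(j)$ gives, as $\theta\to0$,
$$\tfrac12h(j)^2\le\{h(j)+o(1)\}\{\delta(j)-g(\theta)\}+o(1).$$
Part (a) follows. Part (b) is the same argument at the other end. ∎

We now turn to (A). Write $r(s)=1/\gamma(s)-1/\gamma(\infty)$, with $1/\infty=0$. The condition
$$\limsup_{s\to\infty}\ s^{-1}\log r(s)=0 \tag{3}$$
says that $\gamma$ neither grows exponentially fast nor approaches a finite limit exponentially fast.

**Theorem 1** *Let $\gamma$ be continuous and strictly increasing on $[0,\infty)$, with $\gamma(0)=0$.*

*(a) If $1/\gamma$ is completely monotone, then $\gamma(\bar X)$ is admissible for $\gamma(\mu)$ in every finite family and for every $n$.*

*(b) If (3) holds and $1/\gamma$ is not completely monotone, then there are a sample size $n$ and a family with support $\{0,1,\dots,M\}$ for which $\gamma(\bar X)$ is inadmissible.*

**Proof.** (a) We may take $n=1$. Write $1/\gamma(s)=\int_{(0,1]}q^s\nu(dq)$ for $s>0$. Suppose that $h\not\equiv0$ satisfies (2) with $\delta=\gamma$ and $g=\gamma\circ\mu$. By Lemma 2, $h$ vanishes at $\min S$, its first nonzero value is positive, and its last is negative. Hence
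$$H(\theta)=\sum_x a(x)h(x)\gamma(x)\theta^x$$
is positive for small $\theta$ and negative for large $\theta$. Let $\theta_*$ be its first positive zero. Then
$$\sum_xa(x)h(x)\theta_*^x=\int H(q\theta_*)\,\nu(dq)\ge0,$$
and therefore
$$Z(\theta_*)\,E_{\theta_*}[h(\delta-g)]=H(\theta_*)-g(\theta_*)\int H(q\theta_*)\,\nu(dq)\le0 .$$
This contradicts (2).

(b) We construct the family and the dominating estimator together.

*Step 1: a polynomial.* The function $r$ is positive and continuous, decreases from $\infty$ to $0$, and is not completely monotone. So one of its alternating differences is negative, and by continuity we may take $s=s_1/n$ and $t=t_1/n$ with positive integers $s_1,t_1,n$. If $k\ge1$ is the order of this difference, put
$$P(\theta)=\theta^{s_1}(1-\theta^{t_1})^k+\varepsilon\theta=\sum_{x=1}^Nc_x\theta^x,\qquad R(\theta)=\sum_{x=1}^Nc_x\,r(x/n)\,\theta^x .$$
Fix $\varepsilon>0$ so small that $R(1)<0$. Note that $P(\theta)\ge\varepsilon\theta$ on $[0,1]$.

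Choose $b>1$ such that $P>0>R$ on $[1/b,b^2]$. Choose $K>0$ such that $KP>2R$ on $(0,1]$. Let $C=r(1/n)\sum|c_x|$. By (3) and the monotonicity of $r$, there is an integer $L>2N$ for which, with $r_L=r(L/n)$,
$$b^{-L}\le\varepsilon/2,\qquad r_L\,b^{L-2N}>4C. \tag{4}$$

*Step 2: the family.* Put $\rho(\theta)=r(\mu(\theta))$, which is decreasing in $\theta$. We need a family on $\{0,\dots,M\}$, with $nM>L$, such that
$$\rho(1/b)>K,\qquad\rho(1)<r_L/2. \tag{5}$$
The weights $a(0)=1$ and $a(M)=b^{M/2}$ alone give $\mu(1/b)=M/(1+b^{M/2})$ and $\mu(1)=M/(1+b^{-M/2})$. These tend to $0$ and $\infty$ respectively, so (5) holds for large $M$. It continues to hold when $1,\dots,M-1$ are given small positive weights.

*Step 3: the improvement.* The sum $T$ has positive weights $a_n(x)$ on $\{0,\dots,nM\}$. With $\delta(x)=\gamma(x/n)$, define $h$ by $h(0)=0$ and
$$\sum_xa_n(x)h(x)\delta(x)\theta^x=P(\theta)-(\theta/b)^L .$$
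Using $1/\delta(x)=r(x/n)+1/\gamma(\infty)$ and $1/g=\rho+1/\gamma(\infty)$, we obtain
$$Z(\theta)^nE_\theta[h(\delta-g)]=g(\theta)D(\theta),\qquad D=\rho P-R+(r_L-\rho)(\theta/b)^L .$$
We check that $D>0$ on $(0,\infty)$.

- For $\theta\le1$, (4) gives $(\theta/b)^L\le P/2$, so $D\ge\rho P/2-R$. This is positive on $(0,1/b]$ because $\rho>K$ there, and on $[1/b,1]$ because $R<0$ there.
- For $1\le\theta\le b^2$, all three terms of $D$ are positive.
- For $\theta\ge b^2$, we have $D\ge\frac12r_L(\theta/b)^L-2C\theta^N\ge\theta^N(\frac12r_Lb^{L-2N}-2C)>0$.

The ratio $E_\theta[h(\delta-g)]/E_\theta h^2$ is thus positive and continuous. As $\theta\to0$ it tends to $\delta(1)/h(1)>0$. As $\theta\to\infty$ it tends to $\{\gamma(L/n)-\gamma(M)\}/h(L)>0$. It is therefore bounded away from zero, and Lemma 1(b) applies. ∎

**Example 1** Each of $s^{-\alpha}$ with $\alpha>0$, $1/(s+s^2)$ and $1/(s+s^3)$ is completely monotone. The last two are the Laplace transforms of $1-e^{-t}$ and $1-\cos t$. On the other hand, $1/(s+s^4)$ has poles at $e^{\pm i\pi/3}$, while a completely monotone function extends analytically to the right half-plane. So the maximum likelihood estimators of $\mu^\alpha$, $\mu+\mu^2$ and $\mu+\mu^3$ are admissible in all finite families, but that of $\mu+\mu^4$ is not.

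Condition (3) cannot simply be deleted. The function $\gamma(s)=e^s+s-1$ has zeros in the right half-plane, so $1/\gamma$ is not completely monotone. However, $\gamma(M)-\gamma(M-s)$ is a Bernstein function of $s$. Applying part (a) to $M-X_i$, with $M=\max S$, shows that $\gamma(\bar X)$ is admissible in every finite family.

We next answer (B). Consider a power series family with $\theta\in[0,m]$, where $m>0$ and $Z(m)<\infty$. Let $\Gamma$ be the set of continuous strictly increasing $g$ on $[0,m]$ with $g(0)=0$ and $g(m)=1$. Other end values are handled by an affine change. We use the convention $0^0=1$.

**Theorem 2** *For an estimator $\delta(X)$ the following are equivalent:*

*(i) $\delta$ is admissible for every $g\in\Gamma$;*

*(ii) $\delta$ is admissible for each $g_l(\theta)=(\theta/m)^l$, $l=1,2,\dots$;*

*(iii) either $\delta\equiv0$, or there are $x_0\in S$ and a finite positive measure $\nu$ on $[0,1]$, possibly zero, such that $\delta(x)=0$ for $x<x_0$ and*
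$$\frac1{\delta(x)}-1=\int q^{\,x-x_0}\,\nu(dq)\qquad\text{for all }x\in S,\ x\ge x_0. \tag{6}$$

*If (6) holds with $x_0=0$, then $\delta$ is proper Bayes for every $g\in\Gamma$.*

**Proof.** Clearly (i) implies (ii).

Assume (iii), and suppose that $h\not\equiv0$ satisfies (2) for some $g\in\Gamma$. By Lemma 2(a), $h(j)>0$ and $\delta(j)>0$. This settles the case $\delta\equiv0$, and otherwise shows that $h$ vanishes below $x_0$. The series
$$H(\theta)=\sum a(x)h(x)\delta(x)\theta^x$$
converges absolutely on $[0,m]$ and is positive for small $\theta>0$. Let $\theta_*$ be its first zero in $(0,m]$, or $m$ if there is none. By (6),
$$\sum a(x)h(x)\theta_*^x=H(\theta_*)+I,\qquad I=\int q^{-x_0}H(q\theta_*)\,\nu(dq)\ge0,$$
where the integrand is defined at $q=0$ by continuity. Hence
$$Z(\theta_*)E_{\theta_*}[h(\delta-g)]=\{1-g(\theta_*)\}H(\theta_*)-g(\theta_*)I .$$
The first term on the right is zero for either choice of $\theta_*$. This contradicts (2) and proves (i).

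Now assume (ii) with $\delta\not\equiv0$. Then $0\le\delta\le1$, since truncation would otherwise improve $\delta$. Let $x_0$ be the first point where $\delta>0$. We use the separation argument familiar from complete class theory. Consider the linear span in $C[0,m]$ of the functions
$$\{\delta(x)-g_l(\theta)\}\theta^{x-x_0},\qquad x\in S,\ x\ge x_0 .$$
If it contained a strictly positive function, the coefficients would give a finitely supported $h$ to which Lemma 1(b) applies. By the Hahn–Banach and Riesz theorems, there is therefore a probability measure $\pi_l$ on $[0,m]$ with
$$\delta(x)\int\theta^{x-x_0}\pi_l(d\theta)=\int\theta^{x-x_0}g_l(\theta)\,\pi_l(d\theta),\qquad x\in S,\ x\ge x_0. \tag{7}$$

Along a subsequence, $\pi_l\to\pi$ and $g_l\pi_l\to\pi'$ weakly, with $\pi'\le\pi$. Since $g_l\to0$ uniformly on compact subsets of $[0,m)$, the measure $\pi'$ is a point mass at $m$. By (7) at $x=x_0$, its mass is $\delta(x_0)>0$. The limit of (7) now shows that $\delta(x)>0$ and
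$$\frac1{\delta(x)}-1=\frac1{\delta(x_0)}\int(\theta/m)^{x-x_0}\,(\pi-\pi')(d\theta).$$
This is (6).

Finally, the derivation of (7) applies to any $g\in\Gamma$ for which $\delta$ is admissible. When $x_0=0$, it says that $\delta$ is the posterior mean of $g$ under the prior proportional to $Z\pi_l$. ∎

Some standard transformations of a proportion are singular at both ends of the interval, and these need a two-sided argument. Recall from Loewner's theorem (Donoghue, 1974) that the operator monotone functions on an open interval $J$ are the functions
$$\delta(x)=\alpha+\beta x+\int_{\mathbb R\setminus J}\Big(\frac1{\lambda-x}-\frac{\lambda}{1+\lambda^2}\Big)\sigma(d\lambda), \tag{8}$$
where $\beta\ge0$ and $\sigma$ is a positive measure integrating $(1+\lambda^2)^{-1}$. Equivalently, they extend analytically to the upper half-plane with nonnegative imaginary part.

**Theorem 3** *In a finite family, let $\delta$ be continuous on $[\min S,\max S]$ and operator monotone on its interior. Then, for every $n$, $\delta(\bar X)$ is admissible for every real function $g(\theta)$ with*
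$$\limsup_{\theta\to0}g(\theta)\le\delta(\min S),\qquad\liminf_{\theta\to\infty}g(\theta)\ge\delta(\max S).$$
*In particular it is admissible for $\delta(\mu)$.*

**Proof.** Take $n=1$. As $\delta$ is finite at the endpoints, $\sigma$ has no atoms there, and (8) holds on the closed interval by monotone convergence. Suppose that $h\not\equiv0$ satisfies (2). By Lemma 2, $h$ starts with a positive value and ends with a negative one. Fix $s$ strictly between the corresponding two points of $S$.

The function $\sum a(x)h(x)e^{u(x-s)}$ is positive near $u=-\infty$ and negative near $u=+\infty$. Its antiderivative therefore has a global maximum, say at $u_*$. Put $c_x=a(x)h(x)e^{u_*x}$ and
$$G(u)=\int_0^u\sum_xc_xe^{v(x-s)}\,dv .$$
Then $G\le0=G(0)$ on $\mathbb R$. Hence $\sum c_x=G'(0)=0$ and $\sum xc_x=G''(0)\le0$. Integration by parts gives
$$\sum_x\frac{c_x}{\lambda-x}=\begin{cases}(\lambda-s)\int_0^\infty e^{-(\lambda-s)u}G(u)\,du,&\lambda>\max S,\\[3pt](s-\lambda)\int_{-\infty}^0e^{(s-\lambda)u}G(u)\,du,&\lambda<\min S,\end{cases}$$
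and both expressions are nonpositive. By (8), $\sum c_x\{\delta(x)-g(e^{u_*})\}\le0$. This contradicts (2) at $\theta=e^{u_*}$. ∎

When the support is infinite and the parameter is unconstrained, the function $H$ need not have a zero, and the behaviour of $\gamma$ at infinity matters. For the Poisson model we have the following.

**Theorem 4** *Let $X_1,\dots,X_n$ be Poisson with mean $\theta\in[0,\infty)$, where $n\ge1$ is arbitrary.*

*(a) If $\gamma$ is a Bernstein function, then $\gamma(\bar X)$ is admissible for $\gamma(\theta)$.*

*(b) Let $\gamma$ be continuous and strictly increasing with $\gamma(0)=0$. Suppose that $w=1/\gamma$ is completely monotone and that $sw''(s)/|w'(s)|$ is bounded on $[1,\infty)$. Then $\gamma(\bar X)$ is admissible for $\gamma(\theta)$ if and only if*
$$\int_1^\infty\frac{d\theta}{\theta\,\gamma'(\theta)^{3/2}}=\infty. \tag{9}$$

Condition (9) is in the tradition of the recurrence criteria of Brown (1971) and Johnstone (1984) for estimating a mean, and of the asymptotic criterion of Ghosh and Sinha (1981). Here it is an exact statement for fixed $n$, expressed in terms of $\gamma$ alone.

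## 3 Applications

In Examples 2 and 3, $T$ is Binomial$(n,p)$ and $\hat p=T/n$. The conclusions hold for every $n$.

**Example 2** *(powers, zero count probabilities and group testing)*
By Theorem 1(a), $\hat p^{\,\alpha}$ is admissible for $p^\alpha$ for every $\alpha>0$. Exchanging successes and failures gives the same for $(1-p)^\alpha$.

With $\alpha=k$, this is the probability of a zero count in $k$ future trials. With $\alpha=1/k$, it covers group testing. If $p$ is the probability that a pool of $k$ independent specimens is positive, the prevalence is $1-(1-p)^{1/k}$. Its maximum likelihood estimator is biased upwards when $k\ge2$, and yet no bias correction has uniformly smaller mean squared error over the whole parameter range.

**Example 3** *(empirical logit and arcsine)*
The function $\log(x+c)-\log(1+c-x)$ is operator monotone on $(-c,1+c)$. By Theorem 3, for each $c>0$,
$$\log\frac{T+c}{n-T+c}\quad\text{is admissible for}\quad\log\frac p{1-p},\qquad 0<p<1.$$
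The choice $c=1/2$ is the estimator of Haldane (1956) and Anscombe (1956).

Likewise $\arcsin\sqrt x=\frac\pi4+\frac12\arcsin(2x-1)$ is operator monotone on $(0,1)$. So $\arcsin\sqrt{\hat p}$ is admissible for $\arcsin\sqrt p$, as is Anscombe's (1948) version $\arcsin\sqrt{(T+3/8)/(n+3/4)}$.

**Example 4** *(constrained zero count probabilities, odds and variances)*
Let $g$ be continuous and strictly increasing on $[0,m]$ with $g(0)=0$, in a power series family with $Z(m)<\infty$. This includes the nonzero count probability, the odds of a nonzero count, the Negative Binomial variance, and the Binomial variance when $p$ is constrained to a subinterval $[0,p_0]$ of $[0,\frac12]$.

By Theorem 2, the estimators
$$g(m)\,\frac{T+a}{T+a+b}\quad(a,b>0),\qquad\qquad g(m)\,(1-c\,q_0^{\,T})\quad(0<c<1,\ 0\le q_0<1)$$
are proper Bayes and admissible in all these problems, for all $n$ and $m$. In the first case $\nu(dq)=bq^{a-1}dq$. In the second, $\nu$ puts mass $c^i$ at $q_0^i$ for each $i\ge1$.

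The case $q_0=0$ contains the two-valued rule of Jafari Jozani and Marchand (2007). Formula (6) also shows what is special about that rule. If an estimator satisfying (6) ever takes the value $1$, then $\nu$ is concentrated at $0$. So the sequences $0,\dots,0,y,1,1,\dots$ are the only estimators that reach the upper bound and are admissible throughout $\Gamma$.

**Example 5** *(functions of a Poisson mean)*
Theorem 4(a) applies to $\log(1+\theta)$, to $\theta/(1+\theta)$, and to $1-Ee^{-\theta V}$ for any positive random variable $V$ with known distribution. Hence the maximum likelihood estimator of the probability of no event during a future exposure $V$ is admissible.

By Theorem 4(b), for $\alpha>0$,
$$\bar X^\alpha\text{ is admissible for }\theta^\alpha\iff\alpha\le1 .$$
This contrasts with Example 2 and shows that finite support cannot be dropped from Theorem 1(a). The threshold is not concavity. For $\alpha>0$, the maximum likelihood estimator of $\theta\{\log(1+\theta)\}^\alpha$ is admissible if and only if $\alpha\le2/3$.

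## 4 Appendix

Replacing $\gamma(s)$ by $\gamma(s/n)$ preserves the hypotheses of Theorem 4 and condition (9), so we take $n=1$. Throughout, $\theta=e^u$. Primes on $B,\varphi,\ell,y$ denote derivatives in $u$, while primes on $\gamma,f,\psi$ denote derivatives in their own argument.

### 4.1 A comparison lemma

In case (a), let $\beta,\nu$ be as in (1). In case (b), let $\beta=0$ and write $w(s)=\int e^{-ts}\nu(dt)$. Define
$$A\varphi(u)=\beta\varphi'(u)+\int\big\{e^{-t\theta}\varphi(u)-e^{-\theta(1-e^{-t})}\varphi(u-t)\big\}\,\nu(dt).$$
Let $A_\tau$ be the same operator with $\varphi(u-t)$ replaced by $0$ for $t>\tau$. For a product we have
$$A_\tau(\varphi_0y)=yA_\tau\varphi_0+\beta\varphi_0y'+\int_{(0,\tau]}e^{-\theta(1-e^{-t})}\varphi_0(u-t)\{y(u)-y(u-t)\}\,\nu(dt). \tag{10}$$

In both cases $\gamma$ grows at most polynomially (for case (b) see Section 4.3), so $\gamma(X)$ has finite risk. Suppose that $h\not\equiv0$ satisfies (2) with $\delta=g=\gamma$. By Lemma 2(a), $h(0)=0$ and the first nonzero value of $h$ is positive. Put $B(u)=E_\theta h(X)$ in case (a), and $B(u)=E_\theta[h(X)\gamma(X)]$ in case (b). The Poisson distribution satisfies
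$$E_\theta[v(X)e^{-tX}]=e^{-\theta(1-e^{-t})}E_{\theta e^{-t}}v(X),\qquad E_\theta[v(X)(X-\theta)]=\frac d{du}E_\theta v(X).$$
By Fubini's theorem, the left side of (2) therefore equals $AB(u)$ in case (a) and $\gamma(\theta)AB(u)$ in case (b). So $AB>0$, and the Cauchy–Schwarz inequality gives
$$AB(u)\ge\kappa(u)B(u)^2,\qquad\text{with }\kappa=\tfrac12\text{ in case (a)},\quad\kappa=\frac1{2\gamma(\theta)E_\theta\gamma(X)^2}\text{ in case (b)}. \tag{11}$$

**Lemma 3** *The function $B$ is positive on $\mathbb R$. Let $u_1<U<\infty$, and let $\varphi$ be positive and continuously differentiable on $[u_1-\tau,U)$. Suppose that $\varphi<B$ on $[u_1-\tau,u_1]$ and that $\varphi(u)\to\infty$ as $u\uparrow U$. Then $A_\tau\varphi(u)\ge\kappa(u)\varphi(u)^2$ for some $u\in(u_1,U)$.*

**Proof.** $B$ is positive near $-\infty$. At a first zero we would have $B'\le0$, and hence $AB\le0$, which is impossible.

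Now let $u$ be the first point of $(u_1,U)$ where $\varphi=B$. There $B'(u)\le\varphi'(u)$. Also $B(u-t)\ge\varphi(u-t)$ for $t\le\tau$, and $B(u-t)>0$ for $t>\tau$. So $AB(u)\le A_\tau\varphi(u)$, and (11) applies. ∎

### 4.2 Proof of Theorem 4(a)

We first choose $\tau\ge2$ and $u_1$ such that $A_\tau1\le0$ for $u\ge u_1$. This is trivial if $\nu=0$. Otherwise take $\tau\ge2$ and $t_1>0$ with $\nu([t_1,\tau])>0$. For large $\theta$,
$$A_\tau1=\int_{(\tau,\infty)}e^{-t\theta}\nu(dt)-\int_{(0,\tau]}\{e^{-\theta(1-e^{-t})}-e^{-t\theta}\}\nu(dt)\le e^{-2\theta}\nu((\tau,\infty))-\tfrac12e^{-\theta}\nu([t_1,\tau])\le0 .$$

Take $\varphi_0=1$ and $\varphi=y=K/(U-u)$. This function is convex, and $y'=y^2/K$. By (10),
$$A_\tau\varphi\le K^{-1}\Big\{\beta+\int_{(0,\tau]}t\,\nu(dt)\Big\}\varphi^2\qquad\text{on }(u_1,U).$$
Choose $K$ so that the right side is less than $\varphi^2/2$. Then choose $U$ so large that $\varphi<B$ on $[u_1-\tau,u_1]$. This contradicts Lemma 3, so no such $h$ exists. ∎

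### 4.3 Proof of Theorem 4(b)

*Regularity.* Put $m_j(\theta)=\int t^je^{-t\theta}\nu(dt)$, so that $\gamma=1/m_0$ and $\gamma'=m_1/m_0^2$. All bounds below are for $\theta\ge1$. The hypothesis says that $\log m_1$ is Lipschitz in $u$, and so $m_1(\theta/2)=O(m_1(\theta))$. Since $t^je^{-t\theta/2}=O(\theta^{-j})$ uniformly in $t$, we obtain
$$m_{j+1}=O(\theta^{-j}m_1),\qquad m_1/m_0\le m_2/m_1=O(1/\theta).$$
Consequently all $u$-derivatives of positive order of $\log m_0$, $\log m_1$, $\log\gamma$ and $\log\gamma'$ are bounded.

In particular $\gamma(x)\le\gamma(\theta)\max\{1,(x/\theta)^C\}$ for some $C$. Hence $E_\theta\gamma(X)^2=O(\gamma(\theta)^2)$, and in (11) we have $\kappa\ge c_0m_0^3$ for some $c_0>0$.

*Admissibility when (9) holds.* Take $\tau=1$ and $\varphi_0=e^\ell$, where $\ell(u)=-\frac12\log m_1(\theta)+\theta^{-1/2}$. Then $\ell'$ and $\ell''$ are bounded, and
$$\ell'=\frac{\theta m_2}{2m_1}-\frac12\theta^{-1/2}.$$
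For $t\le1$ and $u\ge1$, the integrand of $A_1\varphi_0/\varphi_0$ is
$$e^{-t\theta}\big[1-\exp\{\theta(t-1+e^{-t})+\ell(u-t)-\ell(u)\}\big]\ \le\ e^{-t\theta}\big[t\ell'(u)+Ct^2-\tfrac12\theta t^2+\theta t^3\big].$$
Here we used $1-e^z\le-z$ and $t-1+e^{-t}\ge t^2/2-t^3/6$. For $t>1$ the integrand is $e^{-t\theta}$, and the same bound holds once $C\ge1+\sup|\ell'|$. Integrating,
$$A_1\varphi_0/\varphi_0\le m_1\ell'+Cm_2-\tfrac12\theta m_2+\theta m_3=m_1\{-\tfrac12\theta^{-1/2}+O(\theta^{-1})\}.$$
So $A_1\varphi_0\le0$ for $u\ge u_1$, for some $u_1\ge1$.

Let
$$V(u)=\int_0^u\gamma'(e^v)^{-3/2}dv,\qquad y(u)=\frac K{V(U)-V(u)},\qquad\varphi=\varphi_0y .$$
For $t\le1$ and $u_1\le u<U$ we have $1-e^{-t}\ge t/2$ and $\varphi_0(u-t)=O(\varphi_0(u))$. Moreover,
$$y(u)-y(u-t)=K^{-1}y(u)y(u-t)\{V(u)-V(u-t)\}\le C_1K^{-1}\,t\,y(u)^2\gamma'(\theta)^{-3/2}.$$
By (10) and the bound $\varphi_0\ge m_1^{-1/2}$,
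$$A_1\varphi\le\frac{C_2}K\,\varphi_0y^2\,\gamma'(\theta)^{-3/2}m_1(\theta/2)\le\frac{C_3}K\,\varphi^2\Big(\frac{m_1}{\gamma'}\Big)^{3/2}=\frac{C_3}K\,m_0^3\,\varphi^2 .$$
The constants do not depend on $K$ or $U$. Choose $K>C_3/c_0$. By (9), $V(U)\to\infty$ as $U\to\infty$, so we can choose $U$ such that $\varphi<B$ on $[u_1-1,u_1]$. This contradicts Lemma 3.

*Inadmissibility when (9) fails.* The function $z=(\gamma')^{-3/2}$ is now integrable in $u$ and has a Lipschitz logarithm, so it is bounded. Put $f(0)=0$ and
$$f(\theta)=\gamma'(\theta)^{-1/2}\exp\Big\{-\int_\theta^\infty\big(z(s)+s^{-1/4}\big)\frac{ds}s\Big\},\qquad\theta\ge1 .$$
Then $f\le z^{1/3}$ is bounded, and all $u$-derivatives of positive order of $\log f$ are bounded. Thus $f$ and $\gamma'$ lie between fixed powers of $\theta$, and they vary by bounded factors on $[\theta/2,2\theta]$. Also $f^{(j)}=O(\theta^{-j}f)$ and $\gamma^{(j+1)}=O(\theta^{-j}\gamma')$.

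For $\psi(x)=f(x)\{\gamma(x)-\gamma(\theta)\}$, it follows that $\psi'''=O(\theta^{-2}f(\theta)\gamma'(\theta))$ on $[\theta/2,2\theta]$. Values of $X$ outside this interval make an exponentially small contribution, and $E_\theta|X-\theta|^3=O(\theta^{3/2})$. Taylor's formula therefore gives
$$E_\theta\psi(X)=\theta\big(f'\gamma'+\tfrac12f\gamma''\big)+O(\theta^{-1/2}f\gamma')=f\gamma'\,\{z+\theta^{-1/4}+O(\theta^{-1/2})\}.$$
For large $\theta$ this is at least $f\gamma'z=f(\gamma')^{-1/2}\ge f(\theta)^2$. Since $E_\theta f(X)^2=O(f(\theta)^2)$, there are an integer $N$ and a constant $c>0$ such that
$$E_\theta[f(X)\{\gamma(X)-\gamma(\theta)\}]\ge cE_\theta f(X)^2,\qquad\theta\ge N. \tag{12}$$

Let $h(x)=f(x)1_{\{x>N\}}$. For $\theta\ge N$, replacing $f$ by $h$ in (12) removes nonpositive terms on the left and nonnegative terms on the right, so the inequality persists. For $\theta<N$ and all $x$,
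$$h(x)\{\gamma(x)-\gamma(\theta)\}\ge\frac{\gamma(N+1)-\gamma(N)}{\sup f}\,h(x)^2 .$$
Lemma 1(b) now shows that $\gamma(X)$ is inadmissible. ∎
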